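\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\dist{\operatorname{dist}}
\def\hf{\hfill{$\Box$}\bigskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\begin{center}\Large{{\bf Boundedness of Optimal Occupational Measures in Linear Control Systems with a Coercive Cost}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract.} We ask whether a cost that tends to infinity with the state forces the solutions of a long-run average control problem to be bounded. We answer this for the system $y(t+1)=Ay(t)+Bu(t)$ on $\R^m$, where $A$ is nonsingular and $(A,B)$ is controllable. The optimal occupational measures have bounded support, for every compact control set and every continuous coercive cost with a finite optimal value, if and only if $A$ has no eigenvalue of modulus one or some positive power of $A$ is the identity. For all other such $A$, a generic control set containing zero and a generic continuous perturbation of the cost $|y|^2$ make every bounded process strictly suboptimal. For polynomial coercive costs, boundedness holds as soon as the part of $A$ corresponding to the eigenvalues of modulus one has finite order.

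\section{Introduction}\label{Intro}

We study the linear control system in discrete time
\begin{equation}\label{sys}
\begin{aligned}
&y(t+1)=Ay(t)+Bu(t),\\
&y(t)\in \R^m,\\
&u(t)\in U.
\end{aligned}
\end{equation}
Throughout, $A$ is a nonsingular $m\times m$ matrix, $B$ is an $m\times p$ matrix, and $U\subset\R^p$ is nonempty and compact. The set $U$ need not be convex and may be finite. A pair $(y(\cdot),u(\cdot))$ satisfying \eqref{sys} on an interval of integers is an {\em admissible process}. The cost $g:\R^m\times U\to\R$ is always continuous and {\em coercive}, that is, $\min_{u\in U}g(y,u)\to\infty$ as $|y|\to\infty$.

With \eqref{sys} we associate the problems
\begin{equation}\label{disc}
\min\ (1-\alpha)\sum_{t=0}^{\infty}\alpha^t g(y(t),u(t)),\qquad 0<\alpha<1,
\end{equation}
and
\begin{equation}\label{aver}
\min\ \frac1S\sum_{t=0}^{S-1} g(y(t),u(t)),
\end{equation}
in which both the control and the initial state are to be chosen.

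In the linear programming approach \cite{GQ,GPS}, the limits of these values as $\alpha\to1^-$ and $S\to\infty$ are identified with the value $g^*$ of a linear program over occupational measures. Shvartsman \cite{Shv} extended this identification to nonlinear systems with an unbounded state constraint. His Theorems 5.4 and 5.7 use, respectively, the following hypotheses.

\medskip

(A1) {\em Problems \eqref{disc} and \eqref{aver} have optimal processes, and all of them lie in one bounded set independent of $\alpha$ and $S$.}

(A2) {\em The same is true for the truncated costs $g^M:=\min\{g,M\}$, with one bounded set for all large $M$.}

\medskip

Under the hypotheses of either theorem, the linear program has a solution with bounded support. Since (A1) and (A2) concern the unknown optimal processes, one would like to deduce boundedness from the data. Coercivity is the obvious candidate. It shows that optimal processes rarely go far from the origin. {\em Does it show that they never do?}

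The closest results known to us give a positive answer when states can be joined to one another at a controlled cost. This is the setting of Leizarowitz \cite{Lei} and Zaslavski \cite{Zas} in infinite horizon optimization. In ergodic optimization, coercive potentials of bounded variation on irreducible countable Markov shifts have compactly supported optimal measures; see Bissacot and Freire \cite{BF} and the earlier works \cite{JMU,BG}. In such settings a distant excursion can be replaced with a cheaper connecting path. System \eqref{sys} may have no such paths. For $y(t+1)=y(t)+u(t)$ with $U=\{1,-\sqrt2\}$, for instance, no state can even be joined to itself.

We show that for \eqref{sys} the answer is determined by $A$. Call $A$ {\em hyperbolic} if it has no eigenvalue of modulus one, and {\em of finite order} if $A^q=I$ for some $q\ge1$. Call $(A,B)$ {\em controllable} if $[B,AB,\dots,A^{m-1}B]$ has rank $m$; this condition does not involve $U$. Our main result, Theorem \ref{T-main}, says:

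\medskip

{\em For a controllable pair $(A,B)$, the solutions of the linear program have bounded support for all $U$ and $g$ with $g^*<\infty$ if and only if $A$ is hyperbolic or of finite order.}

\medskip

Thus coercivity suffices for $y(t+1)=y(t)+u(t)$ in any dimension and with any compact control set. It does not suffice for the double integrator, for an irrational rotation, or for an integrator placed next to a stable mode. In the last case boundedness is restored if $g$ is H\"older continuous in $y$ with polynomially growing constants (Theorem \ref{T-bounded}). For controllable pairs with $A$ of finite order and $0\in{\rm int\,co}\,U$, we also verify (A1) and (A2) for all $S$ and all $\alpha$ close to $1$ (Theorem \ref{T-A2}).

The positive results are obtained by reordering the controls of an excursion. We rely on the Steinitz lemma \cite{GSev}, which Eisenbrand and Weismantel \cite{EW} used in a related way in integer programming. The negative results use Baire's theorem in a space of continuous costs, an idea familiar from ergodic optimization (see, e.g., \cite{BJ}). The two main new steps are Lemmas \ref{L-rearr} and \ref{L-rigid}.

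Section \ref{Prelim} introduces the linear program and its truncations. Section \ref{Rearr} develops the reordering argument, and Section \ref{Suff} derives boundedness from it. Section \ref{Nec} proves the converse and ends with two examples in which the control takes only two values.

\section{Occupational Measures and Preliminaries}\label{Prelim}

Let $G:=\R^m\times U$. Following \cite{Shv}, denote by $W$ the set of Borel probability measures $\gamma$ on $G$ such that
$$
\int_G(\ph(Ay+Bu)-\ph(y))\,d\gamma=0
$$
for every continuous $\ph$ with a finite limit at infinity. For $0<r\le\infty$ let $W_r$ consist of those $\gamma\in W$ that are concentrated on $\{|y|\le r\}$, and set
\begin{equation}\label{LP}
g^*:=\inf_{\gamma\in W}\int_G g\,d\gamma,\qquad
g^*_r:=\inf_{\gamma\in W_r}\int_G g\,d\gamma,
\end{equation}
with $\inf\emptyset=\infty$. Then $g^*_\infty=g^*$, and for finite $r$ the second problem is the linear program of \cite{GPS} for the state constraint $|y|\le r$. When $g^*<\infty$, a minimizer in the first problem is called an {\em optimal measure}.

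By a {\em stationary process} we mean a stationary random sequence $(y(t),u(t))$, $t\in\Z$, that satisfies \eqref{sys} almost surely. Its {\em marginal} is the law of $(y(0),u(0))$. The following facts are standard.

\begin{Proposition}\label{P-basic}
Let $0<r\le\infty$.

{\rm (a)} $W$ is the set of marginals of stationary processes.

{\rm (b)} For any admissible processes of lengths $S_k\to\infty$ that stay in $\{|y|\le r\}$, the lower limit of the average costs is at least $g^*_r$.

{\rm (c)} If $g^*_r<\infty$, then it is attained. If the marginal of a stationary process is a minimizer, then so is the marginal of almost every ergodic component.
\end{Proposition}

{\bf Proof.} A measure $\gamma$ belongs to $W$ exactly when $y$ and $Ay+Bu$ have the same law under $\gamma$. In that case, drawing $u(t)$ from the conditional law of $u$ given $y=y(t)$ defines a stationary Markov chain with marginal $\gamma$. This gives (a).

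By coercivity, a sequence of probability measures along which $\int g\,d\gamma$ is bounded is tight, and this integral is weakly lower semicontinuous. Weak limits of the occupational measures $S_k^{-1}\sum_{t<S_k}\delta_{(y_k(t),u_k(t))}$ lie in $W_r$, since the sums of $\ph(y_k(t+1))-\ph(y_k(t))$ telescope. This gives (b). The same compactness argument gives attainment. Finally, almost all ergodic components have marginals in $W_r$, so their costs are at least $g_r^*$, and these costs average to $g^*_r$. \hf

In particular, when $g^*<\infty$, an optimal measure with bounded support exists if and only if $g^*_r=g^*$ for some finite $r$. The opposite case has the following consequences.

\begin{Proposition}\label{P-fail}
Suppose that $g^*<g^*_r$ for every finite $r$. Then some admissible process has long-run average cost $g^*$, while the lower long-run average cost of every bounded admissible process is greater than $g^*$. Both {\rm (A1)} and {\rm (A2)} fail, already for problem \eqref{aver}.
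\end{Proposition}

{\bf Proof.} The first assertion follows from Proposition \ref{P-basic} and Birkhoff's theorem. Taking expectations along an optimal stationary process, we see that the value of \eqref{aver} is at most $g^*$ for every $S$, both for $g$ and for $g^M$. Suppose the optimal processes for $g$, or for $g^M$ with all large $M$, stay in $\{|y|\le r\}$. Since $g^M=g$ on this set for large $M$, Proposition \ref{P-basic}(b) gives $g^*_r\le g^*$, a contradiction. \hf

\section{Rearrangement of Controls}\label{Rearr}

A {\em path} in the Euclidean space $\R^d$ is a finite sequence of points, and its {\em steps} are the differences of consecutive points. Reordering the steps gives a path with the same endpoints.

The Steinitz lemma, with the constant of Grinberg and Sevast'yanov \cite{GSev}, states that finitely many vectors in $\R^d$ with norms at most $1$ and zero sum can be ordered so that all partial sums have norm at most $d$. Subtracting the mean step, we obtain:

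\medskip

(St) {\em If the steps of a path have norms at most $\beta$, they can be reordered so that the path stays within $2d\beta$ of the segment joining its endpoints.}

\medskip

This alone does not lower the cost. It turns an excursion outside the ball of radius $\rho$ into a path inside the ball of radius $\rho+2d\beta$, and $g$ may be much larger on the new path than on most of the old one. We need the new path to spend almost all of its time in a ball that {\em does not depend on} $\rho$.

\begin{Lemma}\label{L-rearr}
Consider a sequence of paths in $\R^d$ whose steps have norms at most $\beta$ and whose endpoints have norms at most $\rho_0$. Suppose the largest norm of a point of the $k$-th path tends to infinity. Then there are a subsequence and a number $a$ with the following property. For every integer $\rho\ge a$, every $\ve>0$ and all large $k$ in the subsequence, the $k$-th path contains a piece of $N_k$ consecutive steps, with $N_k\to\infty$, such that

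{\rm (a)} its endpoints have norms at most $\rho$, and all its points have norms at least $\rho-\beta$;

{\rm (b)} after a suitable reordering of its steps, all its points have norms at most $\rho+2d\beta$, and at most $\ve N_k$ of them have norms greater than $a$.
\end{Lemma}

{\bf Proof.} Mark a point of largest norm on each path. For an integer $\rho\ge\rho_0$ and large $k$, let $x_k(\rho)$ be the last point of norm at most $\rho$ before the marked one, and let $x_k'(\rho)$ be the first such point after it. The piece between them satisfies (a), and its number of steps tends to infinity. Denote its steps by $v_j$ and put
$$
Z_k(\rho):=\Big\{\sum_j\theta_jv_j\,\Big|\ |\theta_j|\le1\Big\}.
$$
These sets are convex and symmetric about $0$, and they decrease as $\rho$ increases.

Every sequence of closed sets containing $0$ has a subsequence converging in the Painlev\'e--Kuratowski sense (\cite{RW}, Theorem 4.18). By a diagonal argument we may therefore assume that, for every integer $\rho\ge\rho_0$,
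$$
Z_k(\rho)\to Z(\rho),\qquad x_k(\rho)\to x(\rho),\qquad x'_k(\rho)\to x'(\rho).
$$
Being closed, convex and symmetric, $Z(\rho)$ is the sum of the largest linear subspace $L(\rho)$ that it contains and a compact subset of $L(\rho)^\perp$. The subspaces $L(\rho)$ decrease, so they equal a fixed subspace $L$ for all $\rho\ge\rho_1$. Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $\rho\ge\rho_1$, both $x(\rho)-x(\rho_1)$ and $x'(\rho)-x(\rho_1)$ belong to $Z(\rho_1)$. Hence
\begin{equation}\label{a0}
|\Pi x(\rho)|,\ |\Pi x'(\rho)|\le a_0:=\rho_1+\max_{z\in Z(\rho_1)}|\Pi z|.
\end{equation}
We take $a:=a_0+1+(4d+2)\beta$.

Fix $\rho\ge a$ and $\ve>0$, and drop $\rho$ from the notation. Choose $\eta>0$ with $4\eta<\min\{1,\ve\}$ and $2\rho\eta<1$. The vectors $(\Pi x-x)/\eta$ and $(x'-\Pi x')/\eta$ lie in $L\subset Z$. Thus there are $\theta_j,\theta_j'\in[-1,1]$, depending on $k$, such that
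$$
\eta\sum_j\theta_jv_j\to\Pi x-x,\qquad \eta\sum_j\theta'_jv_j\to x'-\Pi x'.
$$
Put $\xi_j:=\eta(1+\theta_j)$ and $\xi'_j:=\eta(1+\theta'_j)$. Since $|\sum_jv_j|\le2\rho$, it follows from \eqref{a0} that, for large $k$,
\begin{equation}\label{frac}
\begin{gathered}
\Big|x_k+\sum_j\xi_jv_j\Big|\le a_0+1,\qquad
\Big|x'_k-\sum_j\xi'_jv_j\Big|\le a_0+1,\\
\sum_j\xi_j\le2\eta N_k,\qquad \sum_j\xi'_j\le2\eta N_k.
\end{gathered}
\end{equation}

Next we round these weights by the usual extreme point argument. Each pair $(\xi_j,\xi'_j)$ lies in the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The families of pairs in this triangle that give the same values to the four sums in \eqref{frac} form a polytope. Replace our family with an extreme point of it. Then at most $2d+2$ pairs are not vertices of the triangle. Indeed, each such pair can be moved in both directions along some line, and only $2d+2$ scalar equations have to be preserved.

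Let $J:=\{j\,|\,\xi_j=1\}$ and $J':=\{j\,|\,\xi'_j=1\}$. These sets are disjoint, and $|J|+|J'|\le\ve N_k$. The points
$$
w:=x_k+\sum_{j\in J}v_j,\qquad w':=x_k'-\sum_{j\in J'}v_j
$$
have norms at most $a_0+1+(2d+2)\beta=a-2d\beta$. Go from $x_k$ to $w$ by the steps in $J$, then to $w'$ by the steps outside $J\cup J'$, and then to $x'_k$ by the steps in $J'$. Order each of the three groups according to (St). The middle part stays in the ball of radius $a$, and the other two stay in the ball of radius $\rho+2d\beta$. This gives (b). \hf

We now return to \eqref{sys}. Write $\R^m=E_c\oplus E_h$, where $E_c$ and $E_h$ are the spectral subspaces of $A$ for the eigenvalues of modulus one and for the other eigenvalues. Accordingly, write $y=z+x$, and let $A_c$ be the restriction of $A$ to $E_c$.

For every control $u:\Z\to U$, the equation for $x$ has a unique bounded solution. It has the form
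\begin{equation}\label{green}
x(t)=\sum_{s\in\Z}\Gamma(t-s)u(s),\qquad \|\Gamma(t)\|\le C\lambda^{|t|},\quad 0<\lambda<1,
\end{equation}
and so $|x(t)|\le\rho_h$ with $\rho_h$ independent of the control. Every stationary process satisfies \eqref{green} almost surely. To see this, express the stable part of $x(t)$ through $x(t-n)$ and the unstable part through $x(t+n)$. By stationarity, the terms containing $x(t\pm n)$ tend to zero in probability as $n\to\infty$.

For the rest of this section, assume that $A_c^q=I$. Adding a constant to $g$, we may assume here and in Section \ref{Suff} that $g\ge0$. In both sections we use a Euclidean norm in which $E_c\perp E_h$ and $A_c$ is an isometry. Let $\beta:=q\max_{u\in U}|Bu|$, so that $|z(t)|$ changes by at most $\beta$ in $q$ or fewer steps. Define the continuous nondecreasing function
$$
\bar g(s):=\max\{g(z+x,u)\,|\ |z|\le s,\ |x|\le\rho_h,\ u\in U\}.
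$$

Consider a time interval $\Delta=\{s,\dots,s+n-1\}$ with $n$ divisible by $q$. A {\em block permutation} on $\Delta$ cuts the controls on $\Delta$ into consecutive blocks of length $q$ and permutes these blocks. We denote by $\tilde z$ the resulting $E_c$-component, with $\tilde z(s)=z(s)$. Since $A_c^q=I$, the increment of $z$ over a block depends only on the controls in that block. Therefore $\tilde z(s+n)=z(s+n)$.

\begin{Proposition}\label{P-improve}
Let $A_c^q=I$. Consider a sequence of finite admissible processes $(y_k,u_k)$ such that the initial and final values of $z_k$ are bounded and $\max_t|z_k(t)|\to\infty$. Then there are constants $c\ge1$ and $R$ and, along a subsequence, intervals $\Delta_k=\{s_k,\dots,s_k+n_k-1\}$ with $n_k\to\infty$ and block permutations on them such that
\begin{equation}\label{improve}
\begin{gathered}
|z_k(s_k)|<R,\qquad |z_k(s_k+n_k)|<R,\\
g(y_k(t),u_k(t))>2c\ \hbox{ for }t\in\Delta_k,\qquad
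\sum_{t\in\Delta_k}\bar g(|\tilde z_k(t)|)<cn_k.
\end{gathered}
\end{equation}
\end{Proposition}

{\bf Proof.} Apply Lemma \ref{L-rearr}, with $d=\dim E_c$, to the paths obtained by sampling $z_k$ every $q$ steps. Put $c:=\bar g(a+\beta)+1$. By coercivity, choose an integer $\rho\ge a$ such that $g>2c$ whenever $|z|\ge\rho-2\beta$. Then choose $\ve$ with $\ve\,\bar g(\rho+(2d+1)\beta)<1$, and let $R:=\rho+1$. Part (a) of the lemma gives the first three inequalities. By part (b), the sum in \eqref{improve} is at most
$$
n_k\bar g(a+\beta)+\ve n_k\bar g(\rho+(2d+1)\beta)<cn_k.
$$
\hf

\section{Sufficient Conditions for Boundedness}\label{Suff}

\subsection{Optimal Measures}

One of the cases below uses the following assumption, which every polynomial satisfies.

\medskip

(H) {\em There are $C,l\ge0$ and $\kappa\in(0,1]$ such that, for all $y,y'$ and $u\in U$,}
$$
|g(y,u)-g(y',u)|\le C(1+|y|+|y'|)^l\,|y-y'|^\kappa.
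$$

\begin{Theorem}\label{T-bounded}
Let $g^*<\infty$, and suppose that one of the following holds:

{\rm (a)} $A$ is hyperbolic;

{\rm (b)} $A$ is of finite order;

{\rm (c)} $A_c$ is of finite order and $g$ satisfies {\rm (H)}.

Then there is a finite $r$ such that every optimal measure belongs to $W_r$.
\end{Theorem}

{\bf Proof.} In case (a), formula \eqref{green} shows that all measures in $W$ are concentrated on $\{|y|\le\rho_h\}$.

Consider cases (b) and (c), and suppose the conclusion is false. By Proposition \ref{P-basic}, for each $k$ there is an ergodic stationary process with mean cost $g^*$ for which $|y(0)|>k$ has positive probability. Choose $\rho_0$ such that $g>g^*$ for $|y|>\rho_0$. Then $|y(0)|\le\rho_0$ also has positive probability. By ergodicity, for some $T_k$ the event
$$
|y(0)|\le\rho_0,\qquad |y(T_k)|\le\rho_0,\qquad \max_{0\le t\le T_k}|z(t)|>k-\rho_h
$$
has positive probability. Pick a finite process that belongs to this event and to the support of the law of $(y(t),u(t))_{0\le t\le T_k}$. Apply Proposition \ref{P-improve} to the processes so chosen.

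Fix a large $k$ from the resulting subsequence, together with its block permutation. Inequalities \eqref{improve} are strict, and their terms depend continuously on the process. Hence the $k$-th stationary process satisfies them with positive probability. By Birkhoff's theorem, it has a realization that obeys \eqref{green}, has long-run average cost $g^*$, and satisfies \eqref{improve} on a set of translates of $\Delta_k$ of positive density. Thus there is $\delta>0$ such that, for all large $S$, the interval $\{0,\dots,S-1\}$ contains a family $\mathcal D$ of at least $\delta S$ disjoint translates of this kind.

Perform the block permutation on every $\Delta\in\mathcal D$, and define $\tilde x$ from the new control $\tilde u$ by \eqref{green}. With $\tilde y=\tilde z+\tilde x$, the process $(\tilde y,\tilde u)$ is admissible. Since $|\tilde x|\le\rho_h$, \eqref{improve} shows that the total cost on each $\Delta\in\mathcal D$ has dropped by more than $cn_k\ge n_k$.

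At times $t$ outside these intervals we have $\tilde u(t)=u(t)$ and $\tilde z(t)=z(t)$. In case (b) the cost at such times is unchanged, because $E_h=\{0\}$. In case (c), \eqref{green} gives
$$
|\tilde y(t)-y(t)|\le C_1\sum_{\Delta\in\mathcal D}\lambda^{\dist(t,\Delta)}.
$$
Moreover, $|y(t)|$ and $|\tilde y(t)|$ are at most $R+\rho_h+\beta\dist(t,\Delta)$ for every $\Delta\in\mathcal D$. By (H) and the subadditivity of $s\mapsto s^\kappa$, the total cost outside the intervals grows by at most
$$
C_2\sum_{\Delta\in\mathcal D}\ \sum_{t\notin\Delta}(1+\dist(t,\Delta))^l\lambda^{\kappa\dist(t,\Delta)}\le C_3|\mathcal D|.
$$
The constants $C_1,C_2,C_3$ do not depend on $k$ or $S$. Taking $k$ with $n_k>C_3+1$, we obtain processes of length $S$ with average cost at most $g^*-\delta+o(1)$ as $S\to\infty$. This contradicts Proposition \ref{P-basic}(b). \hf

\subsection{Optimal Processes}

For matrices of finite order, the same argument applies directly to \eqref{disc} and \eqref{aver}. We write $g^\infty:=g$.

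\begin{Theorem}\label{T-A2}
Let $A$ be of finite order, let $(A,B)$ be controllable, and let $0\in{\rm int\,co}\,U$. Then there are $\alpha_0<1$ and finite $M_0$ and $r$ such that, for all $M\in[M_0,\infty]$, $\alpha\in[\alpha_0,1)$ and $S\ge1$, problems \eqref{disc} and \eqref{aver} with the cost $g^M$ have optimal processes, and all of them stay in $\{|y|\le r\}$.
\end{Theorem}

{\bf Proof.} Take $q\ge m$ with $A^q=I$. The convex hull of the set of $q$-step increments is the image of $({\rm co}\,U)^q$ under a surjective linear map. It therefore contains a ball of some radius $\sigma>0$ about $0$. For each $y$ there is thus an increment $v$ with $\langle y,v\rangle\le-\sigma|y|$, and then $|y+v|\le|y|-\sigma/2$ if $|y|\ge\beta^2/\sigma$. Repeating this choice drives the state into the ball of radius $\beta^2/\sigma+2\beta$ and keeps it there. The same can be done backward in time.

Let $g_0$ be the maximum of $g$ for $y$ in that ball. Choose $\rho_0$ such that $g\ge2g_0+2$ for $|y|>\rho_0$, and consider $M\ge2g_0+2$. By the preceding paragraph, the values of both problems are at most $g_0$. Also, there is $C_0$ such that every state of norm at most $\rho_0+\beta$ lies on a two-sided admissible process with
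\begin{equation}\label{steer}
\sum_{t\in\Z}\max\{g(y(t),u(t))-g_0,\,0\}\le C_0.
\end{equation}
For fixed $S$ or $\alpha$, every process with cost at most $g_0+1$ visits $\{|y|\le\rho_0\}$ within a fixed time. The initial states of such processes are therefore bounded, and optimal processes exist by compactness and Fatou's lemma.

Call a maximal time interval on which $|y(t)|>\rho_0$ an {\em excursion}. An optimal process in \eqref{aver} is not a single excursion. If it begins or ends with an excursion of length $n$, comparison with \eqref{steer} gives $n(2g_0+2)\le ng_0+C_0$. Such excursions therefore stay in a fixed ball.

Now consider \eqref{disc}, and choose $\alpha_0\in(0,1)$ with $(1-\alpha_0)C_0\le1$. Deleting the first step of an optimal process cannot lower its cost. Hence $g^M(y(0),u(0))$ does not exceed the optimal value, and $|y(0)|\le\rho_0$. If an excursion begins at time $t$, then $|y(t)|\le\rho_0+\beta$. The remainder of the process is optimal for the initial state $y(t)$, so its discounted cost is at most $g_0+1$ by \eqref{steer}. If the excursion lasts at least $n$ steps, then
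$$
(1-\alpha^n)(2g_0+2)\le g_0+1,\quad\hbox{that is,}\quad \alpha^n\ge1/2.
$$
So each excursion is finite, and the weights $\alpha^t$ on it differ by a factor of at most $2$.

Suppose that no $M_0$ and $r$ are suitable. Then for each large $k$ there is an optimal process, for some $M_k\ge k$, that leaves $\{|y|\le k\}$. By the above, it does so during a finite excursion whose first and last states have norms at most $\rho_0+\beta$, and on which the weights differ by a factor of at most $2$. Apply Proposition \ref{P-improve} to these excursions. The block permutation changes nothing outside $\Delta_k$. Once $M_k>2c$, it strictly lowers the weighted cost on $\Delta_k$ by \eqref{improve}. This contradicts optimality. \hf

\section{Necessity of the Spectral Condition}\label{Nec}

An {\em $N$-cycle} is an $N$-periodic sequence $(y_s,u_s)$ in $\R^m\times\R^p$ with $y_{s+1}=Ay_s+Bu_s$. We take its indices modulo $N$ and denote its set of states by $P$. No constraint is placed on the controls, so the $N$-cycles form a vector space $\mathcal C_N$. The {\em mean cost} of a cycle is $N^{-1}\sum_{s=1}^Ng(y_s,u_s)$.

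Let $C_0(\R^m)$ be the space of continuous functions vanishing at infinity, with the sup-norm. A subset of a complete metric space is {\em residual} if it contains a countable intersection of open dense sets. By Baire's theorem, such a subset is dense.

The idea is to find a nearly optimal cycle that leaves a given ball and that processes inside the ball cannot imitate. Lowering the cost near this cycle then makes it better than all of them.

\subsection{Rigidity of Generic Cycles}

The next lemma says that a process which departs from a generic cycle needs a time proportional to the period in order to return.

\begin{Lemma}\label{L-rigid}
Let $(A,B)$ be controllable, let $A$ not be of finite order, and let $F\subset\R^p$ be finite. All cycles in $\mathcal C_N$ outside finitely many proper affine subspaces have the following property. If a process with controls in $F\cup\{u_1,\dots,u_N\}$ goes from $y_a$ to $y_b$ in $n$ steps, where $1\le n<N/m-2$, then $b\equiv a+n\pmod N$ and its controls are $u_a,\dots,u_{a+n-1}$.
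\end{Lemma}

{\bf Proof.} A {\em pattern} consists of $a$, $b$, $n$ and a word of length $n$, each letter of which is either an element of $F$ or an index $s$ standing for $u_s$. There are finitely many patterns with $n<N/m-2$. Given one, let $J_s\subset\{0,\dots,n-1\}$ be the set of positions occupied by $s$, and put
$$
X_s:=\sum_{j\in J_s}A^{-j-1}.
$$
The word steers $y_a$ to $y_b$ exactly when the linear map
$$
\Lambda:=y_a-A^{-n}y_b+\sum_sX_sBu_s
$$
takes a certain value, determined by the letters from $F$. If $\Lambda$ does not vanish identically on $\mathcal C_N$, this can happen only on a proper affine subspace, which we exclude. It remains to show that $\Lambda$ vanishes on $\mathcal C_N$ only for the patterns named in the lemma.

If $\Lambda$ vanishes on $\mathcal C_N$, it is a combination of the equations defining $\mathcal C_N$. That is, there are $m\times m$ matrices $Q_s$ such that $\Lambda=\sum_sQ_s(Ay_s+Bu_s-y_{s+1})$ for all values of the variables $y_s,u_s$. Comparing coefficients gives
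\begin{equation}\label{adjoint}
Q_sB=X_sB,\qquad Q_sA-Q_{s-1}=\delta_{sa}I-\delta_{sb}A^{-n},
\end{equation}
where $\delta$ is the Kronecker symbol.

Mark $a$, $b$ and the indices occurring in the word. At most $n+2$ indices are marked and $N>m(n+2)$, so some $m$ cyclically consecutive indices are unmarked. After a shift of the numbering, these are $N-m+1,\dots,N$, and $1\le a,b\le N-m$. For $0\le i<m$, \eqref{adjoint} gives $Q_NA^iB=Q_{N-i}B=0$. By controllability, $Q_0=Q_N=0$.

Solving the recursion in \eqref{adjoint} from $s=0$, we get
$$
Q_s=1_{\{s\ge a\}}A^{a-s-1}-1_{\{s\ge b\}}A^{b-n-s-1},\qquad 0\le s\le N.
$$
Now $Q_N=0$ means that $A^a=A^{b-n}$. Distinct powers of $A$ are different, so $b=a+n$.

For $a\le s<b$, the matrix $X_s-A^{a-s-1}$ annihilates $B$ and commutes with $A$. By controllability it is zero. In particular, the $n$ disjoint sets $J_a,\dots,J_{b-1}$ are nonempty, so they are singletons that exhaust $\{0,\dots,n-1\}$. The equality $X_s=A^{a-s-1}$ then gives $J_s=\{s-a\}$, as required. \hf

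\begin{Proposition}\label{P-overlap}
Let $N\ge6m$, and let an $N$-cycle have the property stated in Lemma \ref{L-rigid}. Suppose it has a state of norm greater than $r$. Then, for $U=F\cup\{u_1,\dots,u_N\}$,
$$
\gamma(P\times U)\le1-\frac1{2m+1}\qquad\hbox{for all }\gamma\in W_r.
$$
\end{Proposition}

{\bf Proof.} Take an admissible process in $\{|y|\le r\}$, and assign to each of its visits to $P$ an index $s$ with $y(t)=y_s$. If two successive visits are fewer than $N/m-2$ steps apart, the process follows the cycle between them. They are then one step apart, and the index increases by one.

A run of visits linked in this way has fewer than $N$ terms, because one state of the cycle is never visited. Two different runs are separated by at least $N/m-3\ge N/(2m)$ instants spent outside $P$. The upper frequency of visits is therefore at most $2m/(2m+1)$. Apply this to the realizations of a stationary process with marginal $\gamma$ and take expectations. \hf

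\begin{Lemma}\label{L-well}
Let $r<\infty$, $W_r\ne\emptyset$, $\ve>0$ and $0<\theta\le1$. Suppose a cycle with controls in $U$ has mean cost less than $g^*_r+\theta\ve$, and $\gamma(P\times U)\le1-\theta$ for all $\gamma\in W_r$. Then there is $\chi\in C_0(\R^m)$ with $0\le\chi\le1$ such that the mean of $g-\ve\chi$ over the cycle is less than $(g-\ve\chi)^*_r$.
\end{Lemma}

{\bf Proof.} The functions $\chi_j(y):=\max\{0,1-j\dist(y,P)\}$ decrease to the indicator of $P$. Let $\gamma_j$ maximize $\int\chi_j\,d\gamma$ over the compact set $W_r$, and let $\gamma$ be a limit point of the $\gamma_j$. The maxima decrease with $j$, and their limit is at most $\int\chi_i\,d\gamma$ for every $i$. This limit is therefore at most $\gamma(P\times U)\le1-\theta$, and
$$
\liminf_{j\to\infty}\,(g-\ve\chi_j)^*_r\ge g^*_r-(1-\theta)\ve.
$$
Since $\chi_j=1$ on $P$, the mean of $g-\ve\chi_j$ over the cycle does not depend on $j$ and is less than $g^*_r-(1-\theta)\ve$. Take $\chi=\chi_j$ with $j$ large. \hf

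\subsection{The Case of a Generic Control Set}

Let $\mathcal K$ be the complete metric space of compact subsets of $\R^p$ containing $0$, with the Hausdorff distance. For $U\in\mathcal K$ the origin is a steady state, so all values in \eqref{LP} are finite. Fix any continuous coercive function $h(y)$, for example $|y|^2$, and consider the costs
$$
g(y)=h(y)+\phi(y),\qquad \phi\in C_0(\R^m).
$$
We write $g^*(U,\phi)$ and $g^*_r(U,\phi)$ for the corresponding values. For finite $r$, the function $g^*_r$ is lower semicontinuous. Indeed, if $(U_k,\phi_k)\to(U,\phi)$, the minimizing measures are carried by one compact set, and their weak limit points belong to the set $W_r$ defined by $U$.

\begin{Theorem}\label{T-generic}
Let $(A,B)$ be controllable, and let $A$ be neither hyperbolic nor of finite order. Then, for a residual set of pairs $(U,\phi)\in\mathcal K\times C_0(\R^m)$,
$$
g^*(U,\phi)<g^*_r(U,\phi)\qquad\hbox{for every finite }r.
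$$
\end{Theorem}

{\bf Proof.} It is enough to show that, for each positive integer $r$, the interior of the set $\{g^*<g^*_r\}$ is dense. Finite sets are dense in $\mathcal K$, so fix a finite $F\in\mathcal K$, a function $\phi$ and $\ve>0$. Put $\theta:=1/(2m+1)$ and $v:=g^*_r(F,\phi)$. Choose $\delta\in(0,\ve)$ such that
\begin{equation}\label{lsc}
g^*_r(U,\phi)>v-\theta\ve/2\quad\hbox{whenever $U$ is within $\delta$ of $F$.}
\end{equation}

By the pole placement theorem \cite{Son}, controllability provides a matrix $K$ such that $(A+BK)^m=0$. For any bounded sequence $d_t$, the sum $e_t=\sum_{i=0}^{m-1}(A+BK)^id_{t-1-i}$ satisfies
\begin{equation}\label{deadbeat}
e_{t+1}=(A+BK)e_t+d_t,\qquad |e_t|+|Ke_t|\le C\sup_{s<t}|d_s|,
\end{equation}
with a fixed constant $C$. If $d_t$ is $N$-periodic, then so is $e_t$.

{\em Step 1: a nearly optimal cycle that leaves the ball.} By Proposition \ref{P-basic} and the theorems of Birkhoff and Poincar\'e, there is a process $(y(\cdot),u(\cdot))$ in $\{|y|\le r\}$ with controls in $F$, with long-run average cost $v$, and with $\liminf_{N\to\infty}|y(N)-y(0)|=0$.

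Since $A$ has an eigenvalue of modulus one, there are $w\in\R^m$ and $c_0>0$ with $c_0\le|A^tw|\le1$ for all $t$. Let $\eta>0$ satisfy $C\eta<\min\{1,\delta\}$. Take a finitely supported sequence $\tau(t)\ge0$, $t\ge0$, with
$$
\tau(0)=0,\qquad |\tau(t+1)-\tau(t)|\le\eta,\qquad \max_t\tau(t)>(2r+1)/c_0.
$$
Choose a large $N$ such that $|y(N)-y(0)|\le\eta$ and $\tau(t)=0$ for $t\ge N-1$. Define
$$
\hat y_t:=y(t)+\tau(t)A^tw,\qquad \hat u_t:=u(t),\qquad 0\le t<N,
$$
and extend these sequences periodically. The defects $d_t:=A\hat y_t+B\hat u_t-\hat y_{t+1}$ have norms at most $\eta$. By \eqref{deadbeat}, $(\hat y_t+e_t,\hat u_t+Ke_t)$ is an $N$-cycle. Its controls are at distance less than $\delta$ from $F$, and it has a state of norm greater than $r$.

Where $\tau(t)=0$, the state of the cycle is within $C\eta$ of $y(t)$. The number and the norms of its other states are bounded independently of $N$. Choosing first $\eta$ small and then $N\ge6m$ large, we make its mean cost less than $v+\theta\ve/2$.

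{\em Step 2: perturbation of the cost.} The three properties obtained in Step 1 are open conditions in $\mathcal C_N$. We can therefore find a cycle $(y_s,u_s)$ that has all of them and also the property in Lemma \ref{L-rigid}. Let $U_1:=F\cup\{u_1,\dots,u_N\}$. By \eqref{lsc}, the mean cost of this cycle is less than $g^*_r(U_1,\phi)+\theta\ve$. Proposition \ref{P-overlap} and Lemma \ref{L-well} give $\phi_1=\phi-\ve\chi$ such that
$$
\mu:=\frac1N\sum_{s=1}^N(h+\phi_1)(y_s)<g^*_r(U_1,\phi_1).
$$

{\em Step 3: passage to an open set.} Fix $\mu'$ strictly between these two numbers. Let $U_2$ be the closed $\sigma$-neighborhood of $U_1$. By lower semicontinuity, we can choose $\sigma\in(0,\ve)$ so that $g^*_r>\mu'$ on a neighborhood of $(U_2,\phi_1)$.

Let $U$ be within $\sigma'$ of $U_2$, where $C\|B\|\sigma'\le\sigma$. We follow the cycle using controls from $U$. Start at $y(0)=y_0$, put $e_t:=y(t)-y_t$, and choose $u(t)\in U$ within $\sigma'$ of $u_t+Ke_t$. This is possible as long as $|Ke_t|\le\sigma$. The error then obeys \eqref{deadbeat} with $|d_t|\le\|B\|\sigma'$ and $d_t=0$ for $t<0$. By induction, the construction continues forever and $|e_t|\le C\|B\|\sigma'$.

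If $\sigma'$ and $\|\phi'-\phi_1\|$ are small enough, the upper long-run average of $h+\phi'$ along this process is less than $\mu'$. Then $g^*(U,\phi')<\mu'$ by Proposition \ref{P-basic}(b). Hence $g^*<g^*_r$ on a neighborhood of $(U_2,\phi_1)$. Since $U_2$ is within $2\ve$ of $F$ and $\|\phi_1-\phi\|\le\ve$, the required density follows. \hf

We can now answer the question posed in the Introduction.

\begin{Theorem}\label{T-main}
Let $A$ be nonsingular and let $(A,B)$ be controllable. The following statements are equivalent.

{\rm (a)} $A$ is hyperbolic or of finite order.

{\rm (b)} For every compact $U$ and every continuous coercive $g$ with $g^*<\infty$, all optimal measures are supported in one bounded set.

{\rm (c)} For every such $U$ and $g$, there is a finite $r$ with $g^*_r=g^*$.

If {\rm (a)} fails, there are a compact $U$ with $0\in{\rm int\,co}\,U$ and a continuous cost $g(y)$, as close to $|y|^2$ in the sup-norm as desired, for which all conclusions of Proposition \ref{P-fail} hold.
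\end{Theorem}

{\bf Proof.} Theorem \ref{T-bounded} shows that (a) implies (b). Since optimal measures exist, (b) implies (c). If (a) fails, Theorem \ref{T-generic} shows that (c) fails. For the last assertion, take $h(y)=|y|^2$ and note that the conditions $0\in{\rm int\,co}\,U$ and $\|\phi\|<\ve$ define a nonempty open subset of $\mathcal K\times C_0(\R^m)$. \hf

\subsection{The Case of Two Control Values}

The failure of boundedness does not require a complicated control set. Consider the oscillator with on--off control
\begin{equation}\label{ex1}
y(t+1)=\zeta y(t)+u(t),\qquad y(t)\in\mathbb C=\R^2,\quad u(t)\in\{0,1\},
\end{equation}
where $|\zeta|=1$ and $\zeta$ is not an algebraic integer. This excludes only countably many $\zeta$; one may take $\zeta=(3+4i)/5$. Consider also
\begin{equation}\label{ex2}
\begin{aligned}
&y_1(t+1)=y_1(t)+u(t),\\
&y_2(t+1)=\tfrac13\,y_2(t)+u(t),\qquad u(t)\in\{-1,1\}.
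\end{aligned}
\end{equation}

\begin{Proposition}\label{P-examples}
For each of the systems \eqref{ex1} and \eqref{ex2} and each continuous coercive $h(y)$, there is a residual set of $\phi\in C_0(\R^2)$ such that the cost $g=h+\phi$ satisfies $g^*<g^*_r$ for every finite $r$.
\end{Proposition}

{\bf Proof.} Fix a positive integer $r$. Both systems have an admissible cycle in the unit disc: the origin for \eqref{ex1}, and the pair $\pm(1/2,3/4)$ for \eqref{ex2}. So $g^*$ and $g^*_r$ are finite and $1$-Lipschitz in $\phi$, and the set $\{g^*<g^*_r\}$ is open. We prove that it is dense.

In either system, two admissible processes with the same length and the same endpoints coincide. Otherwise $\zeta$, respectively $1/3$, would be a root of a nonzero polynomial with coefficients $0,\pm1$, and hence an algebraic integer. Now take an admissible cycle that leaves $\{|y|\le r\}$. A process inside this disc cannot visit a state of the cycle twice. If it did, repeating the resulting loop and the cycle up to a common length would give two different processes with the same endpoints. Hence $\gamma(P\times U)=0$ for all $\gamma\in W_r$.

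By Lemma \ref{L-well} with $\theta=1$, it remains to find admissible cycles that leave the disc and have mean costs arbitrarily close to $g^*_r$. Take a process in the disc with long-run average cost $g^*_r$, and stop it at a large time $S$.

For \eqref{ex2}, the difference $y_1(S)-y_1(0)$ is an integer of modulus at most $2r$. Append a number of controls, bounded independently of $S$, that take $y_1$ beyond $r$ and then to $y_1(0)$. Repeat the whole control sequence periodically. The equation for $y_2$ has a periodic solution, which differs from the original one by at most $(r+3/2)3^{-t}$ for $0\le t<S$. The mean cost of this cycle tends to $g^*_r$ as $S\to\infty$.

For \eqref{ex1}, the powers of $\zeta$ are dense in the unit circle, and every complex number is a finite sum of unit vectors. So finite sums of distinct nonnegative powers of $\zeta$ are dense in $\mathbb C$. Given $\eta\in(0,1)$, there is therefore $T$ with the following property: for every $n\ge T$, any point of $\{|y|\le r+2\}$ can be steered in exactly $n$ steps to within $\eta$ of any other point of this disc.

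Steer $y(S)$ in $T$ steps to within $\eta$ of the point $r+1$, and then in $T$ or $T+1$ steps to within $\eta$ of $y(0)$. For one of these two choices the total length $N$ satisfies $|\zeta^N-1|\ge|\zeta-1|/2$. The whole control sequence acts on the initial state by a map $y\mapsto\zeta^Ny+{\rm const}$. Its fixed point is within $2\eta/|\zeta-1|$ of $y(0)$, and the cycle through this point stays within the same distance of our process. Taking $\eta$ small and then $S$ large gives the required cycle. \hf

For \eqref{ex2}, Theorem \ref{T-bounded}(c) shows that the optimal measures have bounded support for every coercive cost satisfying (H). By Proposition \ref{P-examples}, assumption (H) cannot be dropped from that theorem, even when $U$ has two points. We have not determined whether finite order of $A_c$ is also necessary when only costs satisfying (H) are allowed.

\end{document}
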